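# Trajectory Data Suffices for Evaluating History-Dependent Policies in Offline RL, up to a Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline reinforcement learning (RL) with value function approximation when the policy to be evaluated may depend on the whole history. The data are trajectories of an unknown behavior policy and satisfy concentrability. The learner has a function class that contains the $q$-function of every policy and has metric entropy at most $Du^{-p}$ at scale $u$. Policy optimization then has polynomial sample complexity for every $p$. We show that policy evaluation has a sharp threshold at $p=2$. For $p<2$, every history-dependent policy can be evaluated from polynomially many trajectories, with no model class and no dependence on the number of states or on the memory of the policy. For $p\ge2$, the required number of trajectories can be exponential in the horizon. Evaluation can therefore be exponentially harder than optimization under identical assumptions. In low-rank MDPs, our learner also optimizes any known bounded function of the trajectory. We further show that realizability for memoryless policies does not suffice to evaluate a policy with one bit of memory, and that even in linear MDPs a sample-efficient learner must call the evaluation policy superpolynomially often.

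## 1 Introduction and Overview of Results

Offline RL puts a logged dataset to two uses: finding a good policy and estimating the value of a given one. In a large Markov decision process (MDP), guarantees rest on a coverage condition, such as *concentrability*, and on a function class that contains the relevant $q$-functions. These two ingredients are not enough, even when the class contains the $q$-function of every policy [Foster et al., 2022]. Complete trajectories are not enough either, if only the policy of interest is realizable [Jia et al., 2024; Liu et al., 2026].

For linear classes, combining concentrability, trajectories and realizability of all policies does work. Tkachuk et al. [2024] proved this for optimization. Tkachuk et al. [2025] proved it for evaluation with a known behavior policy. Since then, Zheng [2026] has given a polynomial-time learner for optimization, and evaluation under coverage of the target policy alone has been studied in [Safe to Switch, 2026].

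The evaluation guarantee of Tkachuk et al. [2025] concerns **memoryless** policies. For optimization this restriction is harmless, since some optimal policy is memoryless. For evaluation it matters, because the learner does not choose the policy. Recurrent networks, sequence models and treatment rules that consult a patient's record all use the history.

The usual tools do not handle such policies. Importance sampling has variance exponential in the horizon $H$. Adding the policy's memory to the state can make the concentrability coefficient exponential. A learned transition model could simulate any policy, but a class of value functions does not identify a model: even a linear MDP involves unknown measures on the entire state space.

In partially observable problems, Zhang and Jiang [2024] encountered this *curse of memory* and suspected that avoiding it requires structured policies. Zhang and Jiang [2025] showed there that learners which call the evaluation policy only on logged histories fail, while a realizable model class suffices. To our knowledge, no polynomial guarantee based on value function approximation covers arbitrary policies, even in linear MDPs.

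In this work we determine when such a guarantee is possible, in terms of the size of the function class. We keep concentrability and trajectory data. We allow a general class and an unknown behavior policy, and we require realizability for history-dependent policies as well. Suppose the class has metric entropy at most $Du^{-p}$.

- If $p<2$, **every** policy can be evaluated with polynomially many trajectories (Theorem 1). This range includes linear classes, finite unions of linear classes and finite neural networks with bounded weights.
- If $p\ge2$, evaluation can require $2^{\Omega(H)}$ trajectories (Theorem 2), although optimization remains polynomial (Theorem 3). Tkachuk et al. [2024] anticipated that evaluation would be no harder than optimization. For policies with memory, it is harder.
- The stronger realizability assumption cannot be replaced by the memoryless one, even for a one-dimensional class and a policy with one bit of memory (Theorem 2).

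The value $p=2$ is the classical boundary at which Dudley's entropy integral diverges. In supervised learning, crossing it changes a polynomial rate. Here it separates polynomial from exponential sample complexity. Table 1 summarizes the picture.

| Objective | Memoryless $\pi$ linearly realizable | All $\pi$ realizable, $p<2$ | All $\pi$ realizable, $p\ge2$ |
|---|---|---|---|
| Optimization | ✓ [Tkachuk et al., 2024] | ✓ Theorem 3 | ✓ Theorem 3 |
| Evaluation, memoryless | ✓ [Tkachuk et al., 2025] | ✓ Theorem 3 | ✓ Theorem 3 |
| Evaluation, any policy | ✗ **Theorem 2(b)** | ✓ **Theorem 1** | ✗ **Theorem 2(a)** |

*Table 1: Every entry assumes trajectory data and concentrability. A ✓ is a polynomial upper bound, and a ✗ is a lower bound exponential in $H$.*

We prove two further results. The learner of Theorem 1 optimizes arbitrary objectives of the whole trajectory in low-rank MDPs (Theorem 4). Its running time is exponential, and no learner with black-box access to the policy runs in polynomial time (Theorem 5).

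Section 2 fixes the setting and Section 3 states the results. Section 4 develops the learner. The analysis is in the appendices.

## 2 Problem Setting

**Notation.** Let $[i]=\{1,\dots,i\}$ and $\operatorname{clip}(t;l,u)=\max\{l,\min\{u,t\}\}$. Inequalities between functions are pointwise. The letter $c$ denotes a universal constant that may change between statements.

The MDP has finite, disjoint stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{s_\top\}$ and a finite action set $\mathcal A$ with at least two elements. Write $\mathcal X_h=\mathcal S_h\times\mathcal A$. A pair $x\in\mathcal X_h$ produces a nonnegative reward with mean $r(x)$ and a next state $y\in\mathcal S_{h+1}$ with probability $P(y|x)$. We write $(Pv)(x)=\sum_yP(y|x)v(y)$. The total reward collected from any state onward is at most $1$. Per-step rewards in $[0,1]$ are covered after division by $H$.

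A *history* is any sequence $\tau\in\mathcal T_h=\mathcal X_1\times\dots\times\mathcal X_h$, whether or not the MDP can generate it. Its last pair is $x(\tau)$ and its last state is $s(\tau)$. The set $\mathcal T_0$ contains only the empty history.

A *policy* gives a distribution $\pi(\cdot|\tau,s)$ over actions for every $\tau\in\mathcal T_{h-1}$ and $s\in\mathcal S_h$. Dependence on past rewards can be modeled by recording them in the state. A policy has *$\ell$ bits of memory* if it depends on $\tau$ only through a variable in $\{0,1\}^\ell$ that is updated from its previous value and the latest pair. Memoryless policies have $\ell=0$.

Under $\pi$, we denote the random trajectory by $(S_h,A_h,R_h)_h$, and set $X_h=(S_h,A_h)$ and $\tau_h=(X_1,\dots,X_h)$. The value of $\pi$ is $v^\pi=\mathbb E_\pi\sum_hR_h$.

An *$h$-continuation* is a policy that reads only the part of the history from stage $h+1$ onward. For such a policy, $q^\pi_h(x)$ is the expected total reward obtained by starting at $x\in\mathcal X_h$ and then following $\pi$. For a memoryless policy this is the usual $q$-function.

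### 2.1 Assumptions and Objective

The learner is given classes $\mathcal F_h\subseteq[0,1]^{\mathcal X_h}$ for $h\in[H]$, along with the constants below.

**Assumption 1 ($q^\pi$-Realizability).** $q_h^\pi\in\mathcal F_h$ for every $h\in[H]$ and every $h$-continuation $\pi$.

This is the realizability assumption of Tkachuk et al. [2025] with the words "linear" and "memoryless" removed. It holds in linear MDPs [Jin et al., 2020] and in low-rank MDPs whose features belong to a known family [Modi et al., 2024]. It does not imply Bellman completeness. For example, if only the first action has any effect, it asks for one function per stage.

**Assumption 2 (Entropy).** There are $D\ge1$ and $p>0$ such that, for every $u\in(0,1]$, each $\mathcal F_h$ contains a sup-norm $u$-cover of size at most $\exp(Du^{-p})$.

A class with covers of size $(B/u)^d$, where $B\ge1$, satisfies this with $p=1$ and $D=d\log(eB)$.

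**Assumption 3 (Trajectory Data).** The data are $n$ independent trajectories of an unknown policy $\pi^b$. We write $\mu_h$ for the law of $X_h$ under $\pi^b$.

**Assumption 4 (Concentrability).** $\mathbb P_\pi(X_h=x)\le C\mu_h(x)$ for all memoryless $\pi$, all $h$ and all $x$.

The probability of reaching a given pair is maximized by a memoryless policy, so this inequality holds for every policy. At $s_1$ it gives $|\mathcal A|\le C$. It does not provide polynomial coverage of histories.

In the analysis we delete unreachable states. Then $\mu_h$ has full support, and we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu_h)$.

The evaluation objective is to estimate $v^{\pi^e}$ to accuracy $\varepsilon$ for a given policy $\pi^e$. The optimization objective is to return a policy whose value is within $\varepsilon$ of the best. Throughout, $\varepsilon,\delta\in(0,1)$.

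## 3 Results

Our main result covers every evaluation policy (proof: Appendix A).

**Theorem 1 (Policy Evaluation).** *Let Assumptions 1–4 hold with $p<2$, and let $\pi^e$ be any policy. If*
$$
n\ \ge\ \Big(\frac{2DCH}{(2-p)\,\varepsilon}\Big)^{c/(2-p)}\log\frac2\delta, \tag{1}
$$
*then with probability at least $1-\delta$, Algorithm 1 returns $\hat v$ with $|\hat v-v^{\pi^e}|\le\varepsilon$.*

We have not optimized $c$. The next theorem shows that the restriction on $p$ is needed, and that memoryless realizability is not enough (proof: Appendix B.1).

**Theorem 2 (Lower Bounds).** *Let $H\ge5$. In each case below there is a family of MDPs with two actions, a uniform behavior policy and $C=8$. Its members share a known function class and a known evaluation policy. Any learner that uses $n\le2^{H-5}$ trajectories has error at least $1/2$, with probability at least $3/8$, on some member.*

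*(a) Assumption 1 holds, and Assumption 2 holds for every $p\in[1,2]$ with $D=72H\cdot8^{H(1-p/2)}$. The evaluation policy has $3H+1$ bits of memory.*

*(b) The class is linear of dimension one, is Bellman complete, and contains the $q$-function of every memoryless policy. The evaluation policy has one bit of memory.*

At $p=2$, and hence for every $p\ge2$, part (a) gives an exponential lower bound with $D=72H$. For fixed $p\in[1,2)$ and large $H$, it gives the lower bound $(DH)^{1/(2(2-p))}$. Thus the exponent in (1) has the correct order as $p\uparrow2$. The threshold is a worst-case statement, and particular classes with $p\ge2$ may be easier.

No such threshold occurs for optimization, or for policies with little memory (proof: Appendix A).

**Theorem 3 (Optimization and Bounded Memory).** *Let Assumptions 1–4 hold with any $p>0$. Given*
$$
n\ge D\,(2^\ell CH/\varepsilon)^{c(1+p)}\log(2/\delta)
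$$
*trajectories, a policy with $\ell$ bits of memory can be evaluated to accuracy $\varepsilon$ with probability at least $1-\delta$. The same bound with $\ell=0$ suffices for optimization.*

By Theorem 2(a), exponential dependence on $\ell$ is unavoidable when $p\ge2$. By Theorem 1, no dependence on $\ell$ is needed when $p<2$.

The next result treats objectives that are not sums of rewards (proof: Appendix A).

**Theorem 4 (Trajectory Objectives).** *Let Assumptions 2–4 hold with $p<2$. Suppose $Pg\in\mathcal F_h$ for all $h$ and all $g:\mathcal S_{h+1}\to[0,1]$. Let $F:\mathcal T_H\to[0,1]$ be any known function. Under (1), one can find a policy $\hat\pi$ such that, with probability at least $1-\delta$,*
$$
\mathbb E_{\hat\pi}F(\tau_H)\ \ge\ \sup_\pi\mathbb E_\pi F(\tau_H)-\varepsilon .
$$

Its hypothesis on the class holds for the linear and low-rank MDPs mentioned above.

Finally, the learner cannot be made computationally efficient in general (proof: Appendix B.2). A *query* returns $\pi^e(\cdot|\tau,s)$ for a history and state chosen by the learner.

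**Theorem 5 (Query Complexity).** *Let $H\ge5$, $n\ge1$ and $L=\lceil\log_2(16nH)\rceil$. There is a family of linear MDPs and evaluation policies with known features of dimension $O(\log(nH))$, two actions, a uniform behavior policy and $C=4$, for which the following holds. Suppose a learner sees $n$ trajectories and accesses $\pi^e$ through at most*
$$
\tfrac18\,(3/2)^{\lfloor(H-3)/L\rfloor}
$$
*adaptive queries. Then on some instance it has error at least $1/2$ with probability at least $3/8$.*

When $n$ is a sufficiently large polynomial in $H$, Theorem 1 shows that the data suffice for these instances. Using the data nevertheless takes $2^{\Omega(H/\log H)}$ queries.

## 4 Learners and Background

Section 4.1 identifies the obstacle to evaluating policies with memory. Sections 4.2–4.4 develop the three tools that remove it, and Section 4.5 assembles the learner.

### 4.1 Fitted Q-Evaluation on Histories

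Fitted Q-evaluation [Le et al., 2019] computes estimates backward in time. Suppose we already have an estimate $\hat V_{h+1}(\tau,y)$ of the value at state $y$ after history $\tau$. For each fixed $\tau\in\mathcal T_h$,
$$
f^\circ_\tau=r+P\hat V_{h+1}(\tau,\cdot)
$$
is an ordinary function on $\mathcal X_h$. It can be fitted from all logged transitions, by appending each logged next state to $\tau$.

The resulting fit $\hat f_\tau$ is accurate in $L_2(\mu_h)$. However, the recursion needs its value at the single point $x(\tau)$. If the policy has few memory states, there are few distinct fits, and concentrability controls all their errors. In general, each fit may be accurate almost everywhere and wrong at its own point. We call this the *diagonal problem*.

### 4.2 From $q^\pi$-Realizability to a Zonotope

Let $v^{\max}(s)$ and $v^{\min}(s)$ be the largest and smallest values attainable from $s$. Let $\pi^{\max}$ and $\pi^{\min}$ be deterministic memoryless policies attaining them. Define the *spread* $\operatorname{sp}=v^{\max}-v^{\min}$ and
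$$
K_h=\{r+Pv:\ v^{\min}\le v\le v^{\max}\text{ on }\mathcal S_{h+1}\}.
$$
The Bellman equations give, for all $f\in K_h$ and $(s,a)\in\mathcal X_h$,
$$
v^{\min}(s)\le f(s,a)\le v^{\max}(s),\qquad (P\operatorname{sp})(s,a)\le\operatorname{sp}(s). \tag{2}
$$

The next lemma adapts an idea of Weisz et al. [2023], who mix a good and a bad action to realize intermediate values. See also Zheng [2026].

**Lemma 6.** *Under Assumption 1, $K_h\subseteq\mathcal F_h$.*

*Proof.* Consider a continuation that remembers its first state $y$. At every step it follows $\pi^{\max}$ with probability $t(y)$ and $\pi^{\min}$ otherwise. Its value at $y$ is continuous in $t(y)$, and equals $v^{\min}(y)$ at $0$ and $v^{\max}(y)$ at $1$. Choosing $t(y)$ separately for each $y$ realizes any $v$ between the two extremes. ∎

To keep our regression targets close to $K_h$, we first estimate the two extremes (proof: Appendix C.1). From now on, $\mathcal C_h\subseteq\mathcal F_h$ is a $\zeta$-cover given by Assumption 2, and $N=\max_h|\mathcal C_h|$.

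**Lemma 7.** *Let Assumptions 1–4 hold with any $p$, and put $\gamma=30C^2H^3\zeta$. From $m$ trajectories one can compute $[0,1]$-valued functions $\hat v^{\min},\hat v^{\max}$, equal to zero at $s_\top$, and a memoryless policy. With probability at least $1-8HN^3e^{-m\zeta^2/8}$, this policy is $\gamma$-optimal, and the function*
$$
\operatorname{err}=\max\{|\hat v^{\min}-v^{\min}|,\ |\hat v^{\max}-v^{\max}|\}
$$
*satisfies $\mathbb E_{\pi^b}\operatorname{err}(S_h)\le\gamma$ for all $h$.*

The set $K_h$ is a *zonotope*, that is, a sum of line segments. Explicitly, put
$$
z_0=r+\tfrac12P(v^{\min}+v^{\max}),\qquad z_y=\tfrac12\operatorname{sp}(y)P(y|\cdot)\quad(y\in\mathcal S_{h+1}).
$$
Then $K_h=\{z_0+\sum_yt_yz_y:\ |t_y|\le1\}$.

### 4.3 Smoothing Removes the Diagonal Problem

It is classical that the Gaussian width of a zonotope is proportional to the total length of its segments. When $p<2$, Dudley's inequality bounds that width. Together these facts give the following lemma (proof: Appendix C.2).

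**Lemma 8.** *Let $p<2$. There is a universal constant $c_0\ge2$ such that, with $\Lambda=c_0\sqrt D/(2-p)$, the following holds. If $\Pi$ is an orthogonal projection in $L_2(\mu_h)$ and $\|\Pi f\|\le\rho\le1$ for all $f\in K_h$, then*
$$
\sum_{y\in\mathcal S_{h+1}\cup\{0\}}\|\Pi z_y\|\le\Lambda\rho^{1-p/2}.
$$

The hypothesis bounds each $\Pi f$ separately. The conclusion gives one small function, $\sum_y|\Pi z_y|$, that dominates all of them at every point. Such a bound survives when $f$ is chosen as a function of the point, which is what the diagonal problem requires.

The learner does not know $K_h$, and its fits may have spikes that no member of $K_h$ has. It removes them by ridge regression onto a common dictionary. For a dictionary $\varphi=(\varphi_1,\dots,\varphi_k)$ of $[0,1]$-valued functions and $\lambda>0$, define
$$
\|g\|_\varphi^2=\min_{\theta\in\mathbb R^k}\ \|g-\theta^\top\varphi\|^2+\lambda\|\theta\|_2^2,
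\qquad T_\varphi g=\theta_g^\top\varphi,
$$
where $\theta_g$ is the minimizer. The operator $T_\varphi$ is linear and self-adjoint, with eigenvalues in $[0,1]$. The map $\|\cdot\|_\varphi$ is a norm. With $\kappa=\sqrt{k/\lambda}$, comparison with $\theta=0$ gives
$$
\|g-T_\varphi g\|\le\|g\|_\varphi\le\|g\|,\qquad \|T_\varphi g\|_\infty\le\|\theta_g\|_1\le\kappa\|g\|. \tag{3}
$$
We write $\|\cdot\|_{\varphi,m}$ and $\hat T_\varphi$ when $\mu_h$ is replaced by the empirical measure of $m$ samples.

The next lemma says that a good dictionary exists, and that any dictionary which fits a member of $K_h$ on average also fits it pointwise, up to a common small error (proof: Appendix C.3).

**Lemma 9.** *Let $p<2$ and let $J\ge1$ be an integer. Put*
$$
\rho=2^{-J},\qquad\lambda=4\rho^2,\qquad k_0=4J\Lambda^2\rho^{-p},\qquad k=\lceil2(k_0/\rho)^2\rceil .
$$

1. *Some $\varphi\in K_h^k$ satisfies $\|f\|_\varphi\le2\rho$ for all $f\in K_h$.*
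2. *For every dictionary $\varphi$ there is a function $W_\varphi$ with $\|W_\varphi\|\le11\sqrt J\Lambda\rho^{1-p/2}$, such that $|f-T_\varphi f|\le W_\varphi$ for every $f\in K_h$ with $\|f\|_\varphi\le4\rho$.*

### 4.4 Stitched Histories

The dictionary must work for most histories generated by $\pi^e$, and the data may contain none of these. We therefore test it on artificial histories. Given a batch of $m$ trajectories, let $\hat{\mathcal S}_t$ be the set of states it visits at stage $t$. Define
$$
\mathcal G_h=(\hat{\mathcal S}_1\times\mathcal A)\times\dots\times(\hat{\mathcal S}_h\times\mathcal A),
\qquad\text{so that}\quad|\mathcal G_h|\le(mC)^H .
$$
Artificial trajectories were used by Fonteneau et al. [2013] under Lipschitz dynamics. We need only that $\mathcal G_h$ is likely to meet any fixed set of histories that matters (proof: Appendix C.4).

**Lemma 10.** *Let $p<2$ and $\varepsilon_0\in(0,1)$. Put $M=(2HC\Lambda/\varepsilon_0)^2$ and $m_0=H\lceil M\log(2H)\rceil$. Let $B\subseteq\mathcal T_h$ be a fixed set with $\mathbb E_\pi[\mathbb I\{\tau_h\in B\}\operatorname{sp}(S_h)]>\varepsilon_0$ for some policy $\pi$. Then*
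$$
\mathbb P(\mathcal G_h\cap B=\emptyset)\le\exp(-\varepsilon_0\lfloor m/m_0\rfloor/4).
$$

### 4.5 Our Learner

To cover Theorems 1 and 4 together, we give the learner a rule $\Gamma$. It assigns to every $(\tau,s)$ a nonempty closed set of permitted action distributions. For evaluation, $\Gamma(\tau,s)=\{\pi^e(\cdot|\tau,s)\}$. The parameters $\zeta,k,\lambda$ are set in Appendix A, and $\hat{\mathbb E}$ denotes a batch average.

**Algorithm 1 (Stitch-and-Smooth).** Split the data into an initial batch and, for each stage, a regression batch and a stitching batch. Each of these $2H+1$ batches has $m$ trajectories.

1. Compute $\hat v^{\min},\hat v^{\max}$ from the initial batch (Lemma 7). Set $\hat V_{H+1}=0$.
2. For $h=H,\dots,1$:
   - **Regress.** For each $\tau\in\mathcal T_h$, use the regression batch to compute
   $$\hat f_\tau\in\arg\min_{g\in\mathcal C_h}\hat{\mathbb E}\big(g(X_h)-R_h-\hat V_{h+1}(\tau,S_{h+1})\big)^2 .$$
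   - **Choose a dictionary.** Form $\mathcal G_h$ from the stitching batch. With empirical norms taken on the regression batch, let
   $$\hat\varphi\in\arg\min_{\varphi\in\mathcal C_h^k}\ \max_{\tau\in\mathcal G_h}\|\hat f_\tau\|_{\varphi,m}.$$
   - **Smooth.** Using the regression batch again, set
   $$\hat Q_h(\tau)=\operatorname{clip}\big((\hat T_{\hat\varphi}\hat f_\tau)(x(\tau));\ \hat v^{\min}(s(\tau)),\ \hat v^{\max}(s(\tau))\big).$$
   - **Back up.** For $\tau'\in\mathcal T_{h-1}$ and $s\in\mathcal S_h$, set
   $$\hat V_h(\tau',s)=\max_{\nu\in\Gamma(\tau',s)}\sum_a\nu(a)\hat Q_h(\tau',s,a).$$
3. Return $\hat v=\hat V_1(\emptyset,s_1)$ and the policy $\hat\pi$ that attains these maxima.

The choice of dictionary is in the spirit of the min-max representation learning of Modi et al. [2024]. Computing $\hat v$ requires the recursion only on histories assembled from logged states.

## Appendix A. Analysis of Stitch-and-Smooth

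**Parameters.** Put $\varepsilon_0=\varepsilon/(8H)$. Let $J$ be the smallest positive integer for which $\rho=2^{-J}$ satisfies
$$
11\sqrt{CJ}\,\Lambda\rho^{1-p/2}\le\varepsilon_0 . \tag{4}
$$
Take $k$ and $\lambda$ from Lemma 9, so that $\kappa\ge1$. Set
$$
\sqrt\gamma=\frac{\rho\,\varepsilon_0}{10C\kappa^3},\qquad \zeta=\frac{\gamma}{30C^2H^3}. \tag{5}
$$

Since $J2^{-J(2-p)/2}\le2/(2-p)$, condition (4) holds once $2^{J(2-p)/2}\ge242C\Lambda^2/((2-p)\varepsilon_0^2)$. Hence $1/\rho\le U^{c/(2-p)}$, where $U=2DCH/((2-p)\varepsilon)\ge2$. Each of $k$, $1/\zeta$, $m_0$ and $\log N\le D\zeta^{-2}$ is bounded by a fixed polynomial in $U$ and $1/\rho$. They are therefore also at most $U^{c/(2-p)}$.

We first compare empirical and population ridge regression.

**Lemma 11.** *Suppose $|\hat{\mathbb E}[gg']-\langle g,g'\rangle|\le\zeta$ for all $g,g'\in\mathcal C_h$. Then, for all $g\in\mathcal C_h$ and $\varphi\in\mathcal C_h^k$,*
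$$
\big|\|g\|_{\varphi,m}-\|g\|_\varphi\big|\le2\kappa\sqrt\zeta,\qquad \|\hat T_\varphi g-T_\varphi g\|_\infty\le2\kappa^3\zeta .
$$

*Proof.* By (3), the two minimizers $\hat\theta$ and $\theta$ have $\ell_1$ norm at most $\kappa$. On that ball, the two objectives differ by at most $(1+\kappa)^2\zeta\le4\kappa^2\zeta$. This proves the first claim.

Let $\Sigma=\mathbb E_{\mu_h}[\varphi\varphi^\top]$ and $b=\mathbb E_{\mu_h}[\varphi g]$, with hats for their empirical versions. Then
$$
(\hat\Sigma+\lambda I)(\hat\theta-\theta)=(\hat b-b)-(\hat\Sigma-\Sigma)\theta .
$$
Each coordinate on the right has magnitude at most $2\kappa\zeta$. Thus $\|\hat\theta-\theta\|_1\le2\kappa\zeta k/\lambda=2\kappa^3\zeta$, which proves the second claim. ∎

The main step bounds the error made at one stage, simultaneously under all policies.

**Lemma 12.** *If $m\ge U^{c/(2-p)}\log(2/\delta)$, then with probability at least $1-\delta$, for every $h$ and every policy $\pi$,*
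$$
\mathbb E_\pi\big|\hat Q_h(\tau_h)-f^\circ_{\tau_h}(X_h)\big|\le4\varepsilon_0 .
$$
*The expectation is over a new trajectory, with the data held fixed.*

*Proof.* **Step 1: the good event.** Fix $h$. Condition on the initial batch and on the batches of later stages. This fixes $\hat V_{h+1}$, which takes values in $[0,1]$.

Call a history $\tau$ *regular* if, for every $g\in\mathcal C_h$, the empirical squared loss in the regression step is within $\zeta$ of its mean. The losses lie in $[0,4]$. By Lemma 13, each fixed $\tau$ is irregular with probability at most $\delta'=2Ne^{-m\zeta^2/8}$. Also define
$$
B_\varphi=\{\tau\in\mathcal T_h:\ \|\hat f_\tau\|_{\varphi,m}>3\rho\}.
$$
Neither regularity nor $B_\varphi$ depends on the stitching batch of stage $h$. We require the following four events.

- **(i)** The hypothesis of Lemma 11 holds. This fails with probability at most $N\delta'$.
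- **(ii)** Every history in $\mathcal G_h$ is regular. By independence and a union bound, this fails with probability at most $(mC)^H\delta'$.
- **(iii)** Under every policy, $\tau_h$ is irregular with probability at most $\varepsilon_0$. Any policy gives a history at most $|\mathcal A|^H\le C^H$ times its probability under the uniform policy. By Markov's inequality, this event fails with probability at most $C^H\delta'/\varepsilon_0$.
- **(iv)** Every $\varphi\in\mathcal C_h^k$ with $B_\varphi\cap\mathcal G_h=\emptyset$ satisfies $\sup_\pi\mathbb E_\pi[\mathbb I\{\tau_h\in B_\varphi\}\operatorname{sp}(S_h)]\le\varepsilon_0$. By Lemma 10, this fails with probability at most $N^k\exp(-\varepsilon_0\lfloor m/m_0\rfloor/4)$.

Sum these probabilities over $h$ and add the failure probability of Lemma 7. By the parameter bounds above, the total is at most $\delta$ when $c$ is large enough. Assume from now on that all these events hold.

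**Step 2: regression and clipping.** Let
$$
f_\tau=r+P\operatorname{clip}\big(\hat V_{h+1}(\tau,\cdot);v^{\min},v^{\max}\big)\in K_h .
$$
Because of the clipping at stage $h+1$, the number $\hat V_{h+1}(\tau,y)$ lies within $\operatorname{err}(y)$ of $[v^{\min}(y),v^{\max}(y)]$. Hence $|f_\tau-f_\tau^\circ|\le P\operatorname{err}$. Since $\operatorname{err}\le1$, Jensen's inequality gives $\|f_\tau-f^\circ_\tau\|\le\sqrt\gamma$.

By Lemma 6, some element of $\mathcal C_h$ is within $\zeta$ of $f_\tau$. For regular $\tau$, it follows that $\|\hat f_\tau-f^\circ_\tau\|^2\le(\zeta+\sqrt\gamma)^2+2\zeta$. As $\gamma\ge30\zeta$,
$$
\|\hat f_\tau-f_\tau\|\le3\sqrt\gamma . \tag{6}
$$

Write $x=x(\tau)$ and $s=s(\tau)$. Replacing the estimated clipping endpoints by the true ones changes a clipped number by at most $\operatorname{err}(s)$. By (2), for every history,
$$
|\hat Q_h(\tau)-f^\circ_\tau(x)|\le \operatorname{err}(s)+(P\operatorname{err})(x)+\min\big\{\operatorname{sp}(s),\ |(\hat T_{\hat\varphi}\hat f_\tau-f_\tau)(x)|\big\}. \tag{7}
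$$

**Step 3: the chosen dictionary.** Replace each element of the dictionary in Lemma 9(1) by an element of $\mathcal C_h$ within distance $\zeta$, and call the result $\varphi^*$. By the bound on the coefficients in (3), $\|f\|_{\varphi^*}\le2\rho+\kappa\zeta$ on $K_h$. For $\tau\in\mathcal G_h$, event (ii), inequality (6) and Lemma 11 give
$$
\|\hat f_\tau\|_{\varphi^*,m}\le2\rho+\kappa\zeta+3\sqrt\gamma+2\kappa\sqrt\zeta\le3\rho .
$$
The minimizer $\hat\varphi$ does at least as well. Therefore $B_{\hat\varphi}\cap\mathcal G_h=\emptyset$, and (iv) applies to $\hat\varphi$.

**Step 4: the diagonal.** Let $\tau\notin B_{\hat\varphi}$ be regular. Then $\|f_\tau\|_{\hat\varphi}\le3\rho+2\kappa\sqrt\zeta+3\sqrt\gamma\le4\rho$. Decompose
$$
\hat T_{\hat\varphi}\hat f_\tau-f_\tau=(\hat T_{\hat\varphi}-T_{\hat\varphi})\hat f_\tau+T_{\hat\varphi}(\hat f_\tau-f_\tau)+(T_{\hat\varphi}f_\tau-f_\tau).
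$$
Bound the first term by Lemma 11, the second by (3) and (6), and the third by Lemma 9(2). This gives
$$
|\hat T_{\hat\varphi}\hat f_\tau-f_\tau|\le2\kappa^3\zeta+3\kappa\sqrt\gamma+W_{\hat\varphi}.
$$
The right side does not depend on $\tau$. By concentrability and (4), $\mathbb E_\pi W_{\hat\varphi}(X_h)\le\sqrt C\|W_{\hat\varphi}\|\le\varepsilon_0$.

Now take expectations in (7). The first two terms contribute at most $2C\gamma$. In the last term, irregular histories contribute at most $\varepsilon_0$ by (iii), and histories in $B_{\hat\varphi}$ contribute at most $\varepsilon_0$ by (iv). The total is at most
$$
3\varepsilon_0+2C\gamma+2\kappa^3\zeta+3\kappa\sqrt\gamma\le4\varepsilon_0,
$$
where the last inequality uses (5). ∎

**Proof of Theorem 1.** Call a policy *permitted* if it obeys $\Gamma$. For a permitted $\pi$, telescoping gives
$$
\hat v-v^\pi=\sum_h\mathbb E_\pi\big[\hat V_h(\tau_{h-1},S_h)-R_h-\hat V_{h+1}(\tau_h,S_{h+1})\big]
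\ \ge\ \sum_h\mathbb E_\pi\big[\hat Q_h(\tau_h)-f^\circ_{\tau_h}(X_h)\big].
$$
Equality holds for $\hat\pi$. By Lemma 12,
$$
|\hat v-v^{\hat\pi}|\le\varepsilon/2,\qquad v^\pi\le\hat v+\varepsilon/2\quad\text{for every permitted }\pi . \tag{8}
$$
For evaluation, $\hat\pi=\pi^e$. The learner uses $(2H+1)m$ trajectories, which gives (1) after enlarging $c$. ∎

**Proof of Theorem 4.** Set all rewards to zero, and make $s_\top$ a decision state at which one fixed action pays $1$ and the others pay $0$. Extend each logged trajectory by a uniform action and its known reward. Since $|\mathcal A|\le C$, concentrability is preserved. Assumption 1 holds by hypothesis, with a singleton class at the new stage.

Let $\Gamma$ allow all distributions at stages $1,\dots,H$. At the new stage, let it allow a single distribution, which selects the paying action with probability $F(\tau_H)$. Every permitted policy has value $\mathbb E_\pi F(\tau_H)$, so (8) proves the claim. ∎

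**Proof of Theorem 3.** The optimization claim is Lemma 7 with $\gamma=\varepsilon$.

For evaluation, run Algorithm 1 without a dictionary, using $\hat f_\tau$ in place of $\hat T_{\hat\varphi}\hat f_\tau$. By backward induction, $\hat f_\tau$ and $f_\tau$ depend on $\tau$ only through the memory of the policy. There are thus at most $2^\ell$ distinct regressions at each stage. If
$$
m\ge c\zeta^{-2}\big(D\zeta^{-p}+\ell+\log(2H/\delta)\big),
$$
then with probability at least $1-\delta$ all histories are regular and the conclusion of Lemma 7 holds.

Step 2 of Lemma 12 did not use $p<2$. Summing the squares of the bounds (6) over the memory states gives
$$
\mathbb E_{\pi^e}|(\hat f_{\tau_h}-f_{\tau_h})(X_h)|\le3\sqrt{2^\ell C\gamma}.
$$
By (7) and telescoping, the error is at most $H\big(2C\gamma+3\sqrt{2^\ell C\gamma}\big)$. Choose $\gamma=\varepsilon^2/(25H^22^\ell C)$ and $\zeta=\gamma/(30C^2H^3)$. ∎

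## Appendix B. Analysis of the Hard Instances

Both constructions hide information in random labels of states that are unlikely to be seen twice, as in Foster et al. [2022] and Jia et al. [2024].

In both, $\mathcal A=\{\pm1\}$ and the behavior policy is uniform. Stage $H$ consists of a single state, where action $+1$ pays $1$. All other rewards are zero. The value of $\pi^e$ is $0$ or $1$ according to a hidden bit $\sigma$.

We show that, after averaging over the random labels, the laws of the learner's observations under the two values of $\sigma$ are within total variation distance $1/4$. An estimate with error below $1/2$ identifies $\sigma$. The average failure probability is therefore at least $3/8$, and some fixed instance attains this bound.

### B.1 Proof of Theorem 2

**Construction.** Let $M=8^H$, and let $Z$ be a known $M\times M$ sign matrix. For part (a), take a Hadamard matrix, so that $Z^\top Z=MI$. For part (b), take $Z\equiv1$.

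At stages $2,\dots,H-1$, a state is a pair $(w,b)\in[M]\times\{\pm1\}$. We call $w$ its *tag*. The states at stages $1$ and $H$ have tag $1$. Define hidden signs by $\xi_1\equiv1$ and $\xi_{H-1}\equiv\sigma\in\{\pm1\}$, and let $\xi_h(w)$ be independent and uniform for $2\le h\le H-2$.

From a state with tag $w$ at stage $h\le H-2$, the next tag $w'$ is uniform. Under action $-1$, the next bit is an independent uniform sign. Under action $+1$, it is
$$
b'=Z(w,w')\,\xi_h(w)\,\xi_{h+1}(w').
$$
At stages $2,\dots,H-1$, any policy gives each state-action pair probability at most $1/M$. The behavior policy gives it probability at least $1/(8M)$. Thus $C=8$ is valid.

The evaluation policy plays $+1$ before stage $H$. At stage $H$ it plays
$$
\prod_{h=2}^{H-1}b_h\,Z(w_{h-1},w_h).
$$
Along its own trajectories this product telescopes to $\sigma$, so its value is $\mathbb I\{\sigma=1\}$. It needs to remember the previous tag and a running product. When $Z\equiv1$, the running product suffices.

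**Indistinguishability.** The logged tags and actions are independent of the hidden signs, and they determine the rewards. Consider the event that no two trajectories share a tag at any of the stages $2,\dots,H-2$, and that every trajectory plays $-1$ at some stage $t\le H-2$. It fails with probability at most
$$
\frac{Hn^2}{2M}+n2^{-(H-2)}\le\frac14 .
$$

Condition on tags and actions in this event. Different trajectories then involve disjoint sets of random signs. Take one trajectory and a stage $t$ at which it plays $-1$. Reveal its bits in the order
$$
b_2,\dots,b_{t+1},\ b_{H-1},\dots,b_{t+2}.
$$
Each bit is either a fresh uniform sign or contains a uniform factor $\xi$ that has not appeared earlier in this order. All the bits are therefore independent and uniform, whatever $\sigma$ is. This proves the total variation bound.

**The class for (b).** Use the feature $1$ before stage $H$ and the feature $\mathbb I\{a=+1\}$ at stage $H$, with coefficients in $[0,1]$. Because stage $H$ has one state, the $q$-function of a memoryless policy is constant at every earlier stage. So is every Bellman backup of a member of the class. At stage $H$, both equal the feature.

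**The class for (a).** Let $\mathcal F_h$ consist of the $[0,1]$-valued functions of the form
$$
\theta_0+\mathbb I\{a=+1\}\,\theta_w,\qquad\theta_0\in[0,1],\quad\sum_{w=1}^M\theta_w^2\le1 .
$$
It contains the constants and the final reward, which covers stages $H-1$ and $H$.

Let $h\le H-2$ and $v:\mathcal S_{h+1}\to[0,1]$. Let $\theta_0$ be the uniform average of $v$, and put $v_-(w')=(v(w',1)-v(w',-1))/2$. Then $Pv$ has the displayed form with
$$
\theta_w=\frac{\xi_h(w)}M\sum_{w'}Z(w,w')\,\xi_{h+1}(w')\,v_-(w').
$$
Orthogonality gives $\sum_w\theta_w^2=M^{-1}\sum_{w'}v_-(w')^2\le1$. Hence Assumption 1 holds.

To cover the class, round each parameter toward zero to a multiple of $u/3$. Functions with the same rounded parameters are within $u$ of each other. At most $j=\min\{M,9/u^2\}$ of the rounded $\theta_w$ are nonzero. There are thus at most $(4/u)(7M/u)^j$ patterns, and the entropy is at most $2j\log(7M/u)$.

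Put $t=u\sqrt M$. For $p\in[1,2]$, this bound is at most
$$
18M\min\{1,t^{-2}\}\big(\log(7M^{3/2})+\log(1/t)\big)\le18Mt^{-p}\big(\log(7M^{3/2})+1\big)\le72H\,M^{1-p/2}u^{-p}.
$$
This is Assumption 2 with the stated $D$. ∎

### B.2 Proof of Theorem 5

**Construction.** Put $M=8Hn^2$ and $d=\lceil36\log M\rceil$. Choose known vectors $x^1,\dots,x^M\in\{\pm1\}^d$ whose pairwise inner products have magnitude at most $d/3$. Such vectors exist, since a random pair violates this condition with probability at most $2e^{-d/18}$.

Let $\mathcal L=[d]\times\{\pm1\}$. At stages $2,\dots,H-1$, the states are pairs $(w,j)\in[M]\times\mathcal L$. The hidden *label* of $(w,j)$ at stage $h$ is $\varpi_{h,w}(j)$, where the $\varpi_{h,w}$ are independent uniform permutations of $\mathcal L$.

The first transition is uniform. At a stage $2\le h\le H-2$, taking action $a$ in state $(w,j)$ draws $i\in[d]$ and $w'\in[M]$ uniformly. The next state is the one with tag $w'$ and label $(i,ax^w_i)$.

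A next state with label $(i,b)$ therefore has probability
$$
\frac{1+b\,a\,x_i^w}{2dM}.
$$
This is linear in the known features $(1,ax^w)$. Every backup of a $[0,1]$-valued function has coefficients of $\ell_1$ norm at most $2$. At stages $1$ and $H$ use the all-ones vector in place of $x^w$, so that the reward is linear too.

The behavior policy has uniform state marginals. Every policy has state marginals at most twice the uniform ones. Thus $C=4$ is valid.

For $2\le h\le H-2$, call step $h$ of a history *valid* if its state at stage $h+1$ has label $(i,x_i^{w_h})$ for some $i$. The evaluation policy plays $+1$ before stage $H$. At stage $H$ it plays $+1$ exactly when $\sigma=1$ and all these steps are valid. Here $\sigma\in\{0,1\}$, and the value of the policy is $\sigma$.

**Indistinguishability.** The data do not depend on $\sigma$. Couple the two runs of the learner by giving them the same data and internal randomness. They agree until the learner queries a complete history in which every step is valid. When $\sigma=0$, the answers are fixed in advance, so the queries in that run depend only on the data and the internal randomness.

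Consider the event that the logged tags are distinct at each of the stages $2,\dots,H-1$, and that no trajectory plays $+1$ at $L$ consecutive stages. It fails with probability at most $Hn^2/(2M)+nH2^{-L}\le1/8$.

Condition on data in this event. The likelihood factorizes, so the permutations remain independent. Fix a queried history. Call its step $h$ *copied* if some logged trajectory has tag $w_h$ at stage $h$, plays $+1$, and moves to the queried state at stage $h+1$.

Consecutive copied steps come from the same trajectory, because the tags are distinct. Hence at least $\lfloor(H-3)/L\rfloor$ steps are not copied. For such a step there are three cases.

- The next tag was not logged at that stage. The step is valid with probability $1/2$.
- The next tag was logged, but as part of a different state. The step is valid with probability at most $d/(2d-1)\le2/3$.
- The next state was logged, following tag $w$ and action $a$. The step is valid with probability equal to the fraction of coordinates on which $ax^w$ and $x^{w_h}$ agree. This is at most $2/3$ if $w\ne w_h$. If $w=w_h$, then $a=-1$ and the probability is zero.

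Different steps involve independent permutations. Each query is therefore entirely valid with probability at most $(2/3)^{\lfloor(H-3)/L\rfloor}$. By a union bound over the queries, the two runs differ with probability at most $1/8+1/8$. ∎

## Appendix C. Missing Proofs from Section 4

### C.1 Proof of Lemma 7

We look for the smallest approximate supersolution of the Bellman equation, as in approximate linear programming [de Farias and Van Roy, 2003]. We test it with weights formed from pairs of candidates, in the spirit of Xie and Jiang [2021] and Zanette and Wainwright [2022]. We treat $v^{\max}$. The case of $v^{\min}$ follows by negating the rewards and the functions.

For $f\in\prod_h\mathcal C_h$, put $v_f(s)=\max_af(s,a)$ and $v_f(s_\top)=0$. Call $f$ *feasible* if, for all $h$ and all $g\in\mathcal C_h$,
$$
\hat{\mathbb E}\big[\mathbb I\{g(X_h)>f_h(X_h)\}\,\big(R_h+v_f(S_{h+1})-f_h(X_h)\big)\big]\le3\zeta .
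$$
Choose a feasible $f$ minimizing $\sum_h\hat{\mathbb E}f_h(X_h)$, or an arbitrary $f$ if none is feasible. Return $\hat v^{\max}=v_f$ and the greedy policy of $f$.

The two problems together involve at most $4HN^3$ empirical averages, each of a variable whose range has length at most $3$. By Lemma 13, all are within $\zeta$ of their means with the stated probability. Assume this event.

Let $q^\star=r+Pv^{\max}$. Its approximation in the cover has Bellman residual at most $2\zeta$, and so is feasible. Minimality gives
$$
\sum_h\mathbb E_{\mu_h}(f_h-q^\star_h)\le3H\zeta . \tag{9}
$$

Put $w=\operatorname{clip}(v_f;v^{\min},v^{\max})$ and $g_h=r+Pw\in K_h$. Let $\alpha_h=\mathbb E_{\mu_h}(g_h-f_h)_+$, with $\alpha_{H+1}=0$. By Lemma 6, some $\tilde g\in\mathcal C_h$ is within $\zeta$ of $g_h$. Since $g_h-f_h=(r+Pv_f-f_h)+P(w-v_f)$, feasibility yields
$$
\alpha_h\le2\zeta+\mathbb E_{\mu_h}\big[\mathbb I\{\tilde g>f_h\}(g_h-f_h)\big]\le6\zeta+\mathbb E_{\pi^b}(w-v_f)_+(S_{h+1}).
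$$
For $h<H$, $s\in\mathcal S_{h+1}$ and every action $a$, inequality (2) gives
$$
(w-v_f)_+(s)=(v^{\min}-v_f)_+(s)\le(g_{h+1}-f_{h+1})_+(s,a).
$$
Apply this with the logged action $A_{h+1}$. This step uses trajectory data. We obtain $\alpha_h\le6\zeta+\alpha_{h+1}$, which also holds for $h=H$. Therefore $\alpha_h\le6H\zeta$.

Next let $\Delta_h=(q^\star_h-f_h)_+$ and $\Delta_{H+1}=0$. For $s\in\mathcal S_{h+1}$,
$$
0\le(v^{\max}-w)(s)\le(v^{\max}-v_f)_+(s)\le\Delta_{h+1}(s,\pi^{\max}(s)).
$$
Since $q_h^\star-f_h=(g_h-f_h)+P(v^{\max}-w)$, it follows that
$$
\Delta_h\le(g_h-f_h)_++P\big[\Delta_{h+1}(\cdot,\pi^{\max}(\cdot))\big].
$$
Unroll this along the policy that follows $\pi^b$ through stage $h$ and $\pi^{\max}$ afterward. Concentrability gives $\mathbb E_{\mu_h}\Delta_h\le6CH^2\zeta$. Combining this with (9),
$$
\sum_h\mathbb E_{\mu_h}|f_h-q_h^\star|\le3H\zeta+12CH^3\zeta\le15CH^3\zeta .
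$$

Given any policy $\pi$, modify it at stage $h$ to take the action with the largest error. Concentrability then gives
$$
\sum_h\mathbb E_\pi\max_a|f_h-q^\star_h|(S_h,a)\le15C^2H^3\zeta=\gamma/2 .
$$
Taking $\pi=\pi^b$ bounds the error of $\hat v^{\max}$ by $\gamma/2$. Adding the same bound for $\hat v^{\min}$ proves the claim about $\operatorname{err}$.

Finally, let $\pi$ be greedy for $f$. Its suboptimality is $\sum_h\mathbb E_\pi[v^{\max}(S_h)-q^\star_h(X_h)]$. This is at most twice the last displayed sum, and hence at most $\gamma$. ∎

### C.2 Proof of Lemma 8

Let $G$ be a standard Gaussian vector in the Euclidean space $L_2(\mu_h)$. Maximizing over each coefficient $t_y$ separately gives
$$
\mathbb E\sup_{f\in K_h}\langle G,\Pi f\rangle=\sum_{y\in\mathcal S_{h+1}}\mathbb E|\langle G,\Pi z_y\rangle|=\sqrt{2/\pi}\sum_{y\in\mathcal S_{h+1}}\|\Pi z_y\| .
$$
The set $\Pi K_h$ has diameter at most $2\rho$. By Lemma 6 and Assumption 2, it contains a $2u$-cover of size at most $\exp(Du^{-p})$. Lemma 14 therefore bounds the left side by
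$$
c\int_0^\rho\sqrt D\,u^{-p/2}\,du=\frac{2c\sqrt D}{2-p}\,\rho^{1-p/2}.
$$
The remaining term satisfies $\|\Pi z_0\|\le\rho\le\rho^{1-p/2}$, because $z_0\in K_h$. ∎

### C.3 Proof of Lemma 9

In this proof, sums over $y$ include $y=0$.

**An approximating subspace.** We construct subspaces $E_0\subseteq\dots\subseteq E_J$ such that every $f\in K_h$ is within $2^{-j}$ of $E_j$. Start with $E_0=\{0\}$. To obtain $E_{j+1}$ from $E_j$, repeatedly add a member of $K_h$ at distance greater than $2^{-j-1}$ from the current span, until none remains.

Suppose $t$ members are added. Let $\psi_1,\dots,\psi_t$ be the corresponding Gram–Schmidt directions, which are orthogonal to $E_j$. Each has inner product greater than $2^{-j-1}$ with some member of $K_h$. Hence $\sum_y|\langle z_y,\psi_i\rangle|>2^{-j-1}$ for every $i$.

Let $\Pi_j^\perp$ be the projection onto $E_j^\perp$. Summing over $i$, and using Cauchy–Schwarz and Lemma 8, gives
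$$
t\,2^{-j-1}\le\sqrt t\sum_y\|\Pi_j^\perp z_y\|\le\sqrt t\,\Lambda2^{-j(1-p/2)}.
$$
Thus $t\le4\Lambda^22^{jp}$, and $E=E_J$ has dimension at most $k_0$. Write $\Pi$ for the projection onto $E$ and $\Pi^\perp=I-\Pi$. Then $\|\Pi^\perp f\|\le\rho$ on $K_h$.

**Proof of the first claim.** We use the elliptical potential argument [Lattimore and Szepesvári, 2020]. Starting from an empty dictionary, repeatedly append some $f\in K_h$ with $\|f\|_\varphi^2>\lambda$. Let $G$ be the Gram matrix after $t$ steps.

By the Schur complement formula, each step multiplies $\det(I+G/\lambda)$ by $1+\|f\|^2_\varphi/\lambda>2$. Write $G=G_1+G_2$, the sum of the Gram matrices of the components in $E$ and in $E^\perp$. The matrix $G_1$ has rank at most $k_0$ and trace at most $t$. The matrix $G_2$ has trace at most $t\rho^2$.

Concavity of $\log\det$, together with $\log(1+x)\le\sqrt x$, gives
$$
t\log2\le k_0\log(1+t/\lambda)+\frac{t\rho^2}{\lambda}\le\frac{k_0\sqrt t}{2\rho}+\frac t4 .
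$$
Therefore $t\le2(k_0/\rho)^2\le k$. When the process stops, $\|f\|_\varphi\le2\rho$ on $K_h$. Padding the dictionary to size $k$ cannot increase this norm.

**Proof of the second claim.** The operator $L=I-T_\varphi$ is a contraction. Let $f\in K_h$ satisfy $\|f\|_\varphi\le4\rho$, and write $Lf=L\Pi^\perp f+L\Pi f$.

The zonotope representation gives
$$
|L\Pi^\perp f|\le W_1:=\sum_y|L\Pi^\perp z_y| .
$$
By the triangle inequality and Lemma 8, $\|W_1\|\le\Lambda\rho^{1-p/2}$.

The second term lies in the subspace $LE$, which has dimension at most $k_0$. By (3), its norm is at most $\|Lf\|+\|\Pi^\perp f\|\le5\rho$. If $(\chi_i)$ is an orthonormal basis of $LE$, then Cauchy–Schwarz gives
$$
|L\Pi f|\le W_2:=5\rho\Big(\sum_i\chi_i^2\Big)^{1/2},\qquad\|W_2\|\le5\rho\sqrt{k_0}=10\sqrt J\Lambda\rho^{1-p/2}.
$$
Neither $W_1$ nor $W_2$ depends on $f$. Take $W_\varphi=W_1+W_2$. ∎

### C.4 Proof of Lemma 10

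We use rejection sampling to find a trajectory of $\pi$ inside $\mathcal G_h$. Mandel et al. [2016] use rejection sampling to replay logged data. Here it relies on the unknown transition kernel and occurs only in the proof.

**Truncating the transitions.** For $y\in\mathcal S_{t+1}$, let $\bar\mu(y)=\mathbb E_{x\sim\mu_t}P(y|x)$. This is the law of the logged state at stage $t+1$. Define the substochastic kernel $\tilde P(y|x)=\min\{P(y|x),M\bar\mu(y)\}$.

For $a\ge0$ and $b>0$ we have $(a-b)_+\le\min\{a,a^2/(4b)\}$. A minimum is at most the geometric mean, so
$$
\mathbb E_{x\sim\mu_t}(P-\tilde P)(y|x)\le\min\Big\{\bar\mu(y),\frac{\|P(y|\cdot)\|^2}{4M\bar\mu(y)}\Big\}\le\frac{\|P(y|\cdot)\|}{2\sqrt M}.
$$
Multiply by $\operatorname{sp}(y)$ and sum over $y$. Lemma 8 with $\Pi=I$ and $\rho=1$ gives
$$
\mathbb E_{x\sim\mu_t}\sum_y(P-\tilde P)(y|x)\operatorname{sp}(y)\le\Lambda/\sqrt M . \tag{10}
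$$

Let $\tilde{\mathbb P}_\pi$ be the subprobability law on $\mathcal T_h$ generated by $\pi$ and $\tilde P$. Put $Y=\mathbb I\{\tau_h\in B\}\operatorname{sp}(S_h)$. By (2), for $t<h$,
$$
\mathbb E_\pi[Y\mid\tau_t,S_{t+1}=y]\le\operatorname{sp}(y).
$$
Replace $P$ by $\tilde P$ one stage at a time, starting from the first. At stage $t$, the marginal of $X_t$ is still at most $C\mu_t$. By (10), each replacement lowers the integral of $Y$ by at most $C\Lambda/\sqrt M$. Since $\operatorname{sp}\le1$,
$$
\tilde{\mathbb P}_\pi(B)\ge\varepsilon_0-HC\Lambda/\sqrt M=\varepsilon_0/2 .
$$

**Sampling a stitched history.** Take $m_0$ trajectories and assign $m_1=\lceil M\log(2H)\rceil$ of them to each stage. Build a history by drawing actions from $\pi$. At the current pair $x\in\mathcal X_t$, scan the stage-$(t+1)$ states of the assigned trajectories. Accept a scanned state $y$ with probability $\tilde P(y|x)/(M\bar\mu(y))$, and move to the first accepted state. Stop if none is accepted.

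Each trial accepts the value $y$ with probability $\tilde P(y|x)/M$, and accepts some value with probability at most $1/M$. The probability of moving to $y$ is therefore at least
$$
\big(1-(1-1/M)^{m_1}\big)\tilde P(y|x)\ge\Big(1-\frac1{2H}\Big)\tilde P(y|x).
$$
The procedure thus produces a history in $B$ with probability at least $\tilde{\mathbb P}_\pi(B)/2\ge\varepsilon_0/4$. Every history it produces belongs to $\mathcal G_h$. Repeating it on $\lfloor m/m_0\rfloor$ disjoint groups of trajectories proves the claim. ∎

## Appendix D. Useful Results

**Lemma 13 (Hoeffding [1963]).** *The average of $m$ independent random variables, each taking values in an interval of length $b$, differs from its mean by more than $\zeta$ with probability at most $2\exp(-2m\zeta^2/b^2)$.*

**Lemma 14 (Dudley's inequality; Vershynin [2018, Theorem 8.1.3]).** *Let $T$ be a bounded subset of a finite-dimensional Euclidean space, with covering numbers $\mathcal N(T,u)$. If $G$ is a standard Gaussian vector in that space, then*
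$$
\mathbb E\sup_{t\in T}\langle G,t\rangle\le c\int_0^{\operatorname{diam}T}\sqrt{\log\mathcal N(T,u)}\,du .
$$
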